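# On the fixed points of nonexpansive operators based on arbitrary metric: An indefinite analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonexpansiveness can be defined for any bounded linear metric $Q$, but its fixed-point theory has been developed for semi-definite metrics. We determine all metrics on a separable Hilbert space for which the Browder–Göhde–Kirk theorem holds. Every $Q$-nonexpansive self-map of a bounded convex body, continuous or not, has a fixed point if and only if $Q+Q^*$ is injective and has compact negative part. In finite dimension, this covers every non-degenerate signature. The convergence theorems of Baillon and Opial hold under the same condition. We also classify the degenerate metrics, and show that two other parts of the classical theory fail: a bounded orbit cannot replace the invariant body, and the Krasnosel'skiĭ–Mann algorithm can cycle.

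**Key words.** Nonexpansive operator, indefinite metric, fixed point, nonlinear ergodic theorem, metric resolvent

## 1. Introduction

### 1.1. Nonexpansive operators

A nonexpansive self-map of a bounded closed convex set in a Hilbert space has a fixed point [5, 11, 13]. The averages of its iterates converge weakly [2, 6], and so do the iterates themselves if they are asymptotically regular [17]. Existence has since been studied for many other norms, and a recent preprint [16] announces it for all reflexive spaces.

Operator splitting suggests a different extension, in which the squared norm is replaced by a quadratic form $\langle Q\cdot|\cdot\rangle$. Positive semi-definite (PSD) metrics are treated in [4, 15, 20]. Xue [20] also defines nonexpansiveness for an *arbitrary* $Q$, and shows that much of its algebra requires no positivity. His convergence analysis, however, takes $Q$ to be PSD, and postulates the existence of a fixed point [20, Assumptions 1 and 2].

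### 1.2. Motivations and contributions

This leads to a basic question: *for which metrics does $Q$-nonexpansiveness force a fixed point?*

For $Q=I$, this is the classical theorem. For $Q=-I$ in finite dimension, a fixed point exists for a different reason: a self-map of a compact metric space that decreases no distance is an isometry [10], and is therefore affine on a Euclidean convex set. Neither argument applies to a mixed signature. The metric balls are then unbounded and non-convex, distinct points can be at distance zero, and a nonexpansive operator can be discontinuous. Even Brouwer's theorem is unavailable.

The closest work on indefinite metrics that we know has a different scope. In Kreĭn and Pontryagin spaces, fixed-point theorems are applied to fractional-linear maps of an operator ball, in order to find invariant subspaces of *linear* operators [1, 14, 18]. Dominance theory [9] imposes an indefinite incremental inequality on smooth nonlinear flows, and its asymptotic results assume that the inequality is strict. To our knowledge, the question above has not been considered.

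We answer it in Sect. 2. The main step, Theorem 2.3, produces a fixed point modulo the degeneracy of the metric, with no continuity assumption. Theorem 2.6 gives the resulting necessary and sufficient conditions. Sect. 3 treats the associated iterations, and Sect. 4 discusses the metric resolvent.

We use three existing tools: attractive points [19], the usual averaging proof of Baillon's theorem, and quasi relative interiors [3]. In a positive definite metric, an attractive point in the domain is trivially fixed. For an indefinite metric this is false, and our work consists in showing that it remains true on the quasi relative interior of the set of attractive points.

### 1.3. Notations

Throughout, $H$ is a separable real Hilbert space, and $Q$ is a bounded linear operator on $H$. We write
$$S:=\tfrac12(Q+Q^*)=S^+-S^-,\qquad [x,y]:=\langle Sx|y\rangle,\qquad q(x):=[x,x],$$
where $S^\pm$ are the positive and negative parts of $S$. Thus $q(x)$ is the quantity denoted by $\|x\|_Q^2$ in [20].

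The spectral subspaces of $S$ for $]0,+\infty[$, $\{0\}$ and $]-\infty,0[$ are $H_+$, $H_0$ and $H_-$, with dimensions $n_+$, $n_0$ and $n_-$. A subspace is *neutral* if $q$ vanishes on it. Such a subspace meets $H_+$ and $H_-$ trivially, so its dimension is at most $n_0+\min\{n_+,n_-\}$.

For $C\subset H$, put
$$\operatorname{rad}C:=\{v\in H:\ [v,x-y]=0\ \text{ for all }x,y\in C\}.$$
We call $Q$ *non-degenerate on $C$* if $(C-C)\cap\operatorname{rad}C=\{0\}$. A *convex body* is a bounded closed convex set with nonempty interior. For a convex body, $\operatorname{rad}C=\ker S$.

Weak convergence is written $\rightharpoonup$. Bounded closed convex sets are compact and metrizable in the weak topology.

## 2. The fixed points based on arbitrary metric

### 2.1. Definitions and assumptions

**Definition 2.1** ([20, Definition 2.1]). An operator $T:D\to H$ is *$Q$-nonexpansive* if
$$q(Tx-Ty)\le q(x-y),\qquad\forall x,y\in D.$$

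**Assumption 1.** $S^-$ is compact.

**Assumption 2.** $D$ is nonempty, bounded, closed and convex, and $T:D\to D$ is $Q$-nonexpansive.

Assumption 1 is automatic in finite dimension. It is used only to ensure that $q$ is weakly lower semi-continuous on bounded sets.

**Remark 1.** Let $q(t,u)=t^2-\|u\|^2$ on $\mathbb R\times\mathbb R^n$, and $D=\{|t|+\|u\|\le1\}$. Suppose that $q(a)=1$, and that the half-space $\{[a,x]\le c\}$ contains the disc $D\cap\{t=0\}$. Every line in direction $a$ that meets $D$ meets this disc. Hence
$$x\mapsto x-\max\{[a,x]-c,0\}\,a$$
satisfies Assumption 2. So do all compositions of such maps, with different directions $a$, and rotations in $u$. Discontinuous examples are given in Remark 2 and Proposition 3.3.

### 2.2. Attractive points

Following [19], we define the set of *attractive points* by
$$V:=\{z\in D:\ q(Tx-z)\le q(x-z),\ \forall x\in D\}.$$
A point $z\in V$ is *inner* if every continuous linear functional that attains its minimum over $V$ at $z$ is constant on $V$. The inner points form the quasi relative interior of $V$ [3].

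We often use the inequality $q(Tx-T^{k+1}y)\le q(x-T^ky)$ in its expanded form:
$$q(Tx)-2[Tx,T^{k+1}y]+q(T^{k+1}y)\le q(x)-2[x,T^ky]+q(T^ky).\tag{2.1}$$

**Lemma 2.2.** *Under Assumption 2, the following hold.*

(i) *$V$ is closed and convex, and $\operatorname{Fix}T\subset V$.*

(ii) *If $y\in D$, $m_j\in\mathbb N$ and $n_j\to\infty$, then every weak cluster point of $\frac1{n_j}\sum_{k=m_j}^{m_j+n_j-1}T^ky$ belongs to $V$. In particular, $V\ne\emptyset$.*

(iii) *If $y\in D$ and $z,z'\in V$, then $q(T^ky-z)$ and $[z-z',T^ky]$ converge.*

(iv) *Inner points exist. If $z$ is inner, $b\in V$ and $\lambda\in\,]0,1]$, then $\lambda z+(1-\lambda)b$ is inner.*

*Proof.* (i) The defining inequality is $q(Tx)-q(x)\le2[Tx-x,z]$, which is affine in $z$. The inclusion follows from Definition 2.1.

(ii) Average (2.1) over $m_j\le k<m_j+n_j$. The terms $q(T^ky)$ telescope, and the orbit is bounded. Hence a cluster point $b$ satisfies $q(Tx)-2[Tx,b]\le q(x)-2[x,b]$ for all $x\in D$.

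(iii) The sequence $q(T^ky-z)$ is bounded and non-increasing. Subtract the same sequence for $z'$.

(iv) Let $\{b_i\}_{i\ge1}$ be dense in $V$, and $z=\sum_i2^{-i}b_i$. A functional minimized at $z$ is minimized at every $b_i$, so it is constant on $V$. Likewise, a functional minimized at $\lambda z+(1-\lambda)b$ is minimized at $z$. ∎

### 2.3. Existence of fixed points

The main result of this paper is the following.

**Theorem 2.3** (Fixed point modulo degeneracy). *Under Assumptions 1 and 2, let $z$ be an inner point of $V$. Then $T$ maps $D\cap(z+\operatorname{rad}D)$ into itself. In particular, $Tz=z$ if $Q$ is non-degenerate on $D$.*

*Proof.* After a translation, $z=0$. Then $q(T^ky)$ is non-increasing and convergent for every $y\in D$.

Let $\omega(y)$ be the set of weak cluster points of $\{T^ky\}$. It is nonempty and weakly compact. For nonempty $E\subset D$, define
$$\Phi_E(x):=\sup_{r\in E}\big(q(x)-2[x,r]\big),\qquad x\in D.$$
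This function is norm continuous and, by Assumption 1, weakly lower semi-continuous. Put
$$\Omega:=V\cup\bigcup_{y\in D}\omega(y),\qquad \Phi:=\Phi_\Omega,\qquad N:=\{x\in D:\ \Phi(x)\le0\}.$$
The set $N$ is weakly compact. Since $0\in D$, it contains $D\cap\operatorname{rad}D$, and in particular $0$. We prove four claims:

(i) $T(N)\subset N$. Moreover, for $y\in D$ and $r\in\omega(y)$,
$$\Phi(r)\le\Phi(y),\qquad\text{and}\qquad -q(r)\le q(y)-2[y,\tilde r]\ \text{ for some }\tilde r\in\omega(y).\tag{2.2}$$

(ii) For $v,v'\in N$ and $r\in\Omega$, we have $q(v)=0$, $[v,r]\ge0$ and $[v,v']\ge0$.

(iii) Every $\omega(y)$ contains a point $r$ such that $[v,r]=0$ for all $v\in N$.

(iv) $N\subset\operatorname{rad}D$.

Claims (i) and (iv) give the theorem.

*Proof of* (i). Given $r\in\omega(y)$, choose $k_j\to\infty$ such that $T^{k_j+1}y\rightharpoonup r$ and $T^{k_j}y\rightharpoonup r'\in\omega(y)$. Since $q(T^ky)$ converges, (2.1) yields
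$$q(Tx)-2[Tx,r]\le q(x)-2[x,r'],\qquad\forall x\in D.$$
Thus $\Phi_E\circ T\le\Phi_E$ for $E=\omega(y)$. This also holds for $E=V$ by definition, and hence for $E=\Omega$. In particular, $T(N)\subset N$.

For each of these sets $E$, lower semi-continuity gives $\Phi_E(r)\le\Phi_E(y)$ whenever $r\in\omega(y)$. The choice $E=\Omega$ is the first part of (2.2). The choice $E=\omega(y)$ gives
$$-q(r)\le\Phi_{\omega(y)}(r)\le\Phi_{\omega(y)}(y).$$
The last supremum is attained by weak compactness, which proves the second part.

*Proof of* (ii). Let $v\in N$. Since $0\in\Omega$, we have $q(v)\le0$. Any $r\in\omega(v)$ lies in $\Omega$, so (2.2) gives $-q(r)\le\Phi(r)\le0$. By lower semi-continuity,
$$0\le q(r)\le\lim_kq(T^kv)\le q(v)\le0.$$
Hence $q(v)=0$, and $\Phi(v)\le0$ now says that $[v,\cdot]\ge0$ on $\Omega$.

Suppose that $[v,v']<0$ for some $v,v'\in N$. Their midpoint $w\in D$ satisfies $q(w)=\frac12[v,v']<0$, and $[w,\cdot]\ge0$ on $\Omega$. Then $w\in N$, which contradicts $q=0$ on $N$.

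*Proof of* (iii). Let $\{w_i\}_{i\ge1}$ be norm dense in $N$, and $w=\sum_i2^{-i}w_i$. By (ii), the functional $[w,\cdot]$ attains its minimum over $V$ at $0$. Since $0$ is inner, it vanishes on $V$.

By Lemma 2.2-(ii), the averages of $[w,T^ky]$ therefore tend to $0$. Thus $\liminf_k[w,T^ky]\le0$, and some $r\in\omega(y)$ satisfies $[w,r]\le0$. Each $[w_i,r]$ is non-negative by (ii), so all of them vanish. The claim follows by density.

*Proof of* (iv). Fix $x\in D$, and choose $v,v'\in N$ such that
$$[x,v]=m:=\min_N\,[x,\cdot],\qquad [x,v']=M:=\max_N\,[x,\cdot].$$
For $\varepsilon\in\,]0,1[$, let $y=(1-\varepsilon)v+\varepsilon x\in D$. Then
$$q(y)=2\varepsilon(1-\varepsilon)m+\varepsilon^2q(x).\tag{2.3}$$
Take $r\in\omega(y)$ as in (iii). We bound $q(r)$ from both sides.

Along a common subsequence, $T^ky\rightharpoonup r$ and $T^kv'\rightharpoonup r'$. By (2.2), $r'\in N$, so $q(r')=[r,r']=0$. Lower semi-continuity, nonexpansiveness and $[v,v']\ge0$ give
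$$q(r)=q(r-r')\le q(y-v')=q(y)-2[y,v']\le q(y)-2\varepsilon M.\tag{2.4}$$
On the other hand, (2.2) provides $\tilde r_\varepsilon\in\omega(y)$ with
$$-q(r)\le q(y)-2[y,\tilde r_\varepsilon]\le q(y)-2\varepsilon[x,\tilde r_\varepsilon],\tag{2.5}$$
where we used $[v,\tilde r_\varepsilon]\ge0$. Adding (2.4) and (2.5), and substituting (2.3), we obtain
$$M+[x,\tilde r_\varepsilon]\le2(1-\varepsilon)m+\varepsilon q(x).\tag{2.6}$$

Let $\varepsilon\to0$ along a sequence for which $\tilde r_\varepsilon\rightharpoonup\rho$. Since $\Phi(\tilde r_\varepsilon)\le\Phi(y)\to\Phi(v)\le0$, we have $\rho\in N$. Therefore $[x,\rho]\ge m$, and (2.6) yields $M\le m$.

Thus $[x,\cdot]$ is constant on $N$, and the constant is zero because $0\in N$. Since $x\in D$ was arbitrary, (iv) follows. ∎

The same proof shows that $V$ is no more degenerate than $D$.

**Lemma 2.4.** *Under Assumptions 1 and 2, $(V-V)\cap\operatorname{rad}V\subset\operatorname{rad}D$.*

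*Proof.* Let $b,b'\in V$ and $v:=\frac12(b-b')\in\operatorname{rad}V$. If $z_0$ is inner, then $z=\frac12(z_0+b')$ is inner and $z+v\in V$. Translate $z$ to $0$, so that $v\in V$ and $[v,\cdot]=0$ on $V$.

For $y\in D$, the sequence $[v,T^ky]$ converges by Lemma 2.2-(iii), and its limit is zero by Lemma 2.2-(ii). In the notation of the previous proof, $[v,\cdot]=0$ on $\Omega$ and $q(v)=0$. Hence $v\in N\subset\operatorname{rad}D$. ∎

**Corollary 2.5.** *Under Assumptions 1 and 2, let $Q$ be non-degenerate on $D$. Then the following hold.*

(i) *$\operatorname{Fix}T$ is nonempty, and its closure is the convex set $V$.*

(ii) **[Demiclosedness]** *If $T$ is continuous, then $\operatorname{Fix}T=V$. Moreover, $x_j\rightharpoonup z$ and $x_j-Tx_j\to0$ imply $Tz=z$.*

(iii) **[Common fixed points]** *Every commuting family of continuous $Q$-nonexpansive self-maps of $D$ has a common fixed point.*

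*Proof.* (i) Inner points are fixed by Theorem 2.3, and dense in $V$ by Lemma 2.2-(iv).

(ii) The first assertion follows from (i). For the second, expand $q(Tx-Tx_j)\le q(x-x_j)$, and use $q(Tx_j)-q(x_j)\to0$. This gives $z\in V$.

(iii) For a member $T_1$ of the family, $\operatorname{Fix}T_1$ is nonempty, bounded, closed and convex. It is invariant under the other members, and $Q$ is non-degenerate on it by Lemma 2.4. Induction handles finite subfamilies, and weak compactness handles the whole family. ∎

**Remark 2.** The closure in (i) is needed. Take $q(x)=2x_1x_2$ on $D=[0,1]^2$. Let $T(0,0)=(1,0)$, and let $T$ fix every other point. Then $T$ is $Q$-nonexpansive, and $(0,0)$ is attractive but not fixed.

### 2.4. Characterization of the metrics

**Theorem 2.6.** *Let $Q$ be an arbitrary bounded linear operator.*

(i) *Every $Q$-nonexpansive self-map of a convex body has a fixed point, if and only if $S^-$ is compact and $n_0=0$.*

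(ii) *Every continuous $Q$-nonexpansive self-map of a convex body has a fixed point, if and only if $S^-$ is compact and $n_0<\infty$.*

(iii) *Every continuous $Q$-nonexpansive self-map of a nonempty bounded closed convex set has a fixed point, if and only if $S^-$ is compact and $n_0+\min\{n_+,n_-\}<\infty$.*

*Proof. Sufficiency.* Theorem 2.3 gives a nonempty invariant closed convex set $F=D\cap(z+\operatorname{rad}D)$. In (i), $F=\{z\}$. In (ii), $F\subset z+H_0$. In (iii), $F-z$ spans a neutral subspace. In the last two cases $F$ is finite-dimensional, and Brouwer's theorem applies.

*Necessity.* We use a standard variant of Kakutani's map [12]. On the closed unit ball of an infinite-dimensional separable Hilbert space $(E,|\cdot|)$, define, in orthonormal coordinates,
$$\kappa(x):=(1-|x|,x_1,x_2,\dots).$$
This is a Lipschitz self-map without fixed points, and $|\kappa(x)-\kappa(y)|\ge|x-y|$.

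If $S^-$ is not compact, the spectral subspace $E$ of $S$ for some interval $]-\infty,-\delta]$, $\delta>0$, is infinite-dimensional. On $E$, the norm $|x|=\sqrt{-q(x)}$ is an equivalent Hilbert norm, so $\kappa$ is $Q$-nonexpansive. Its product with the identity on the unit ball of $E^\perp$ violates all three statements.

If $n_0=\infty$, the same product construction works with $E=H_0$ and the original norm. If $0<n_0<\infty$, use instead any fixed-point-free self-map of the unit ball of $H_0$. This violates (i).

Finally, let $n_+=n_-=\infty$. Choose $f_i\in H_+$ and $g_i\in H_-$ with $[f_i,f_j]=-[g_i,g_j]=\delta_{ij}$. The closed span of $\{f_i+g_i\}$ is infinite-dimensional and neutral. The map $\kappa$ on its unit ball violates (iii). ∎

**Remark 3.** In an indefinite metric, the seemingly stronger notions of [20, Definition 2.1] need not give fixed points. The metric $Q=-\operatorname{diag}(1/j)$ on $\ell^2$ satisfies the condition in (i). Yet $\kappa$ obeys $q(\kappa x-\kappa y)\le\frac12q(x-y)$, so the contraction principle fails. For $Q=-1$ on $\mathbb R$, every non-increasing self-map of $[-1,1]$ is $Q$-firmly nonexpansive, including those without fixed points.

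## 3. The associated fixed-point iterations

### 3.1. Banach–Picard iteration

Consider
$$x^{k+1}:=Tx^k,\qquad \bar x^{m,n}:=\frac1n\sum_{k=m}^{m+n-1}x^k.\tag{3.1}$$
The next theorem extends the Hilbert space results of [2, 6, 17].

**Theorem 3.1** (Ergodic and weak convergence). *Under Assumptions 1 and 2, let $x^0\in D$. There exists $x^\star\in V$ for which the following hold.*

(i) **[Convergence in $\operatorname{ran}S$]** *If $D$ is a convex body, then $S\bar x^{m,n}\rightharpoonup Sx^\star$ as $n\to\infty$, uniformly in $m$.*

(ii) **[Convergence in $H$]** *If $Q$ is non-degenerate on $D$, then $\bar x^{m,n}\rightharpoonup x^\star$ as $n\to\infty$, uniformly in $m$. The limit lies in $\overline{\operatorname{Fix}T}$, and is a fixed point if $T$ is continuous.*

(iii) **[Convergence of the iterates]** *If $x^{k+1}-x^k\rightharpoonup0$, then (i) and (ii) hold with $x^k$ in place of the averages.*

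*Proof.* Let $B$ be the set of weak limits of sequences $\bar x^{m_j,n_j}$ with $n_j\to\infty$. Lemma 2.2-(ii) gives $\emptyset\ne B\subset V$.

Under the hypothesis of (iii), we also include in $B$ the weak cluster points of $\{x^k\}$. These lie in $V$ as well. Indeed, $q(x^k-z)$ converges for $z\in V$, so $q(x^{k+1})-q(x^k)\to0$, and we can pass to the limit in (2.1).

For $z,z'\in V$, the functional $[z-z',\cdot]$ takes the single value $\lim_k[z-z',x^k]$ on $B$. Hence, by Lemma 2.4,
$$B-B\subset(V-V)\cap\operatorname{rad}V\subset\operatorname{rad}D.$$
Thus $S(B)$ is a singleton in case (i), and $B$ is a singleton in case (ii). Take any $x^\star\in B$. Weak compactness and Corollary 2.5 complete the proof. ∎

### 3.2. Bounded orbits

For a nonexpansive $T:H\to H$ in the usual norm, one bounded orbit already yields an invariant ball. This has no counterpart for general $Q$. The next result identifies the metrics for which boundedness still suffices in Opial's theorem.

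**Theorem 3.2.** *For an arbitrary bounded linear $Q$, the following are equivalent:*

(i) *For every continuous $Q$-nonexpansive $T:H\to H$, every bounded orbit with $x^{k+1}-x^k\to0$ converges weakly;*

(ii) *$n_-+n_0=0$ or $n_++n_0\le1$.*

*If (ii) fails, there is a counterexample in which $T$ is Lipschitz and the averages also diverge.*

*Proof.* (ii)⇒(i). Passing to the limit in (2.1) shows that each weak cluster point $z$ satisfies $q(Tx-z)\le q(x-z)$ on $H$. For two cluster points $z,z'$, the sequence $[z-z',x^k]$ therefore converges, and $q(z-z')=0$. This settles the case $n_-+n_0=0$.

Now let $n_++n_0\le1$. For fixed $m$, the sequence $q(x^{k+m}-x^k)$ is non-increasing with limit zero, so it is non-negative. Since $S^+$ has finite rank, $q$ is weakly upper semi-continuous on bounded sets. Hence
$$q(x^k-z)\ge0\quad\text{for every }k\text{ and every weak cluster point }z.\tag{3.2}$$

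Suppose, after a translation, that $0$ and $e\ne0$ are cluster points. The cluster points span a neutral subspace, which has dimension at most one and must be $\mathbb Re$. Since $e\notin H_-$, there is a continuous linear functional $\ell$ with kernel $H_-$ and $\ell(e)=1$.

The steps tend to zero, so every $c\in\,]0,1[$ is a cluster value of $\ell(x^k)$. Consequently, $ce$ is a weak cluster point. If $\ell(x^k)=c\in\,]0,1[$, then $x^k-ce\in H_-$, and (3.2) forces $x^k=ce$. Every $ce$ with $0<c<1$ is thus a *strong* cluster point, and is fixed by continuity. Some iterate is such a point. The orbit is then eventually constant, a contradiction.

(i)⇒(ii). If (ii) fails, there are linearly independent $e,g$ such that either $e,g\in H_0$, or
$$q(e)=[e,g]=0,\qquad q(g)=1.$$
The first alternative is available if $n_0\ge2$. The second is available if $n_0,n_+\ge1$, or if $n_+\ge2$ and $n_-\ge1$. Choose a continuous linear functional $\ell$ with $\ell(g)=1$ and $\ell(e)=0$, taking $\ell=[g,\cdot]$ in the second alternative.

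Define
$$\phi(t)=\frac t{\sqrt{1+t^2}},\qquad h(t)=\tfrac12\sin\ln|t|,\qquad \beta(t)=h(\phi(t))-h(t),\qquad\beta(0)=0.$$
Since $|\beta(t)|\le\frac14\ln(1+t^2)$, the function $\beta$ is continuous. Using $\ln(1+u)\le u/\sqrt{1+u}$, we have for $t\ne0$
$$|\beta'(t)|\le\frac1{2|t|}\Big(\frac{t^2}{1+t^2}+\frac12\ln(1+t^2)\Big)\le\frac{|t|}{\sqrt{1+t^2}}.$$
Hence $(\phi')^2+(\beta')^2\le1$, and the plane curve $(\phi,\beta)$ is 1-Lipschitz.

With $t=\ell(x)$ and $p=[e,x]$, set
$$Tx:=x+(\phi(t)-t)\,g+(\beta(t)-p)\,e.$$
This map is Lipschitz. In the first alternative it preserves $q$ on differences. In the second, writing $\Delta$ for the difference between two arguments,
$$\begin{aligned}q(\Delta T)-q(\Delta x)&=(\Delta\phi)^2-(\Delta t)^2+2\Delta p\,(\Delta\beta-\Delta p)\\&\le(\Delta\phi)^2+\tfrac12(\Delta\beta)^2-(\Delta t)^2\le0.\end{aligned}$$

The orbit of $g$ is
$$x^k=\frac g{\sqrt{k+1}}-\tfrac12\sin\big(\tfrac12\ln(k+1)\big)\,e.$$
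It is bounded and divergent, and its steps tend to zero. Its averages diverge because $\frac1n\sum_{k=1}^nk^{\mathrm i/2}=n^{\mathrm i/2}/(1+\mathrm i/2)+o(1)$. ∎

### 3.3. Krasnosel'skiĭ–Mann algorithm

In a positive definite metric, the averages (3.1) can be avoided by the relaxation
$$x^{k+1}:=x^k+\gamma(Tx^k-x^k),\qquad\gamma\in\,]0,1[.\tag{3.3}$$
This is no longer so under the hypotheses of Theorem 3.1.

**Proposition 3.3.** *Let $Q=\operatorname{diag}(2,-3,-6)$. There is a $Q$-nonexpansive self-map of a tetrahedron for which (3.3) with $\gamma=\frac12$ has a cycle of period two.*

*Proof.* Let $D$ have vertices
$$a_1=(1,1,1),\quad a_2=(1,-1,-1),\quad a_3=(-1,1,-1),\quad a_4=(-1,-1,1).$$
Then $\langle a_i|x\rangle\ge-1$ on $D$. Put $p_\pm=(1,\pm\frac13,\pm\frac13)\in D$. Define $Kp_+=a_4$, $Kp_-=a_3$, and $Kx=x$ otherwise. For $x\in D$,
$$\begin{aligned}q(a_4-x)-q(p_+-x)&=-8(1+\langle a_3|x\rangle)\le0,\\ q(a_3-x)-q(p_--x)&=-8(1+\langle a_4|x\rangle)\le0.\end{aligned}$$
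Also, $q(a_4-a_3)=-36\le-4=q(p_+-p_-)$. Hence $K$ is $Q$-nonexpansive.

The matrix $U=\operatorname{diag}(-1,1,-1)$ preserves $q$ and $D$, so $T=UK$ satisfies Assumption 2. Since $Tp_+=a_2$ and $Tp_-=a_1$, we get $\frac12(p_\pm+Tp_\pm)=p_\mp$. ∎

## 4. Application to metric resolvent

Let $Q$ be self-adjoint, and let $A:H\to2^H$ be monotone. The metric resolvent $J=(A+Q)^{-1}Q$ is studied in [20, Sect. 4] for PSD metrics. Indefinite metrics also arise in this form: the primal-dual hybrid gradient method [7] has one as soon as its step sizes exceed the classical bound. For an indefinite $Q$, the resolvent of a general $A$ may be set-valued, and a selection of it need not be continuous. Our results apply nevertheless.

**Corollary 4.1.** *Let $Q^-$ be compact. Suppose that a selection $T$ of the reflected resolvent $2J-I$ maps a convex body $D$ into itself. Then the following hold.*

(i) *$A$ has a zero in $D$.*

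(ii) *If $A$ is maximally monotone and $Q$ is injective, then the averages of every orbit of $T$ in $D$ converge weakly to a zero of $A$.*

*Proof.* For $x_i\in D$, $i=1,2$, put $y_i=\frac12(x_i+Tx_i)$, so that $Q(x_i-y_i)\in Ay_i$. As in the classical correspondence between monotone and nonexpansive operators [8], monotonicity gives
$$q(Tx_1-Tx_2)-q(x_1-x_2)=-4\big[(x_1-y_1)-(x_2-y_2),\,y_1-y_2\big]\le0.$$
Thus Assumption 2 holds.

(i) Theorem 2.3 gives $z\in D$ with $QTz=Qz$. The point $y=\frac12(z+Tz)\in D$ satisfies $0=Q(z-y)\in Ay$.

(ii) The zero set of $A$ is closed and contains $\operatorname{Fix}T$. Apply Theorem 3.1-(ii). ∎

## 5. Concluding remarks

On a convex body, the existence of fixed points of $Q$-nonexpansive operators has exactly two obstructions: a kernel of $Q+Q^*$, and a non-compact negative part. For continuous operators, a finite-dimensional kernel is harmless. In the absence of both obstructions, the nonlinear ergodic theorem also holds, whatever the signature.

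The operator in Proposition 3.3 is discontinuous. We do not know whether (3.3) converges for every *continuous* $Q$-nonexpansive self-map of a convex body under the condition of Theorem 2.6-(i), even in finite dimension.

## References

[1] T. Ya. Azizov and I. S. Iokhvidov, *Linear Operators in Spaces with an Indefinite Metric*, Wiley, 1989.

[2] J.-B. Baillon, Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert, *C. R. Acad. Sci. Paris*, 280 (1975), pp. 1511–1514.

[3] J. M. Borwein and A. S. Lewis, Partially finite convex programming, Part I: Quasi relative interiors and duality theory, *Math. Program.*, 57 (1992), pp. 15–48.

[4] K. Bredies, E. Chenchene, D. A. Lorenz and E. Naldi, Degenerate preconditioned proximal point algorithms, *SIAM J. Optim.*, 32 (2022), pp. 2376–2401.

[5] F. E. Browder, Fixed-point theorems for noncompact mappings in Hilbert space, *Proc. Natl. Acad. Sci. USA*, 53 (1965), pp. 1272–1276.

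[6] R. E. Bruck, On the almost-convergence of iterates of a nonexpansive mapping in Hilbert space and the structure of the weak ω-limit set, *Israel J. Math.*, 29 (1978), pp. 1–16.

[7] A. Chambolle and T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, *J. Math. Imaging Vis.*, 40 (2011), pp. 120–145.

[8] J. Eckstein and D. P. Bertsekas, On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators, *Math. Program.*, 55 (1992), pp. 293–318.

[9] F. Forni and R. Sepulchre, Differential dissipativity theory for dominance analysis, arXiv:1710.01721.

[10] H. Freudenthal and W. Hurewicz, Dehnungen, Verkürzungen, Isometrien, *Fund. Math.*, 26 (1936), pp. 120–122.

[11] D. Göhde, Zum Prinzip der kontraktiven Abbildung, *Math. Nachr.*, 30 (1965), pp. 251–258.

[12] S. Kakutani, Topological properties of the unit sphere of a Hilbert space, *Proc. Imp. Acad. Tokyo*, 19 (1943), pp. 269–271.

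[13] W. A. Kirk, A fixed point theorem for mappings which do not increase distances, *Amer. Math. Monthly*, 72 (1965), pp. 1004–1006.

[14] E. Kissin, V. S. Shulman and Yu. Turovskii, Pontryagin–Krein theorem: Lomonosov's proof and related results, arXiv:2005.02745.

[15] X. Li, R. T. Rockafellar and D. Sun, Semidefinite implementations of the proximal point algorithm and consequences for progressive decoupling in optimization, arXiv:2609.23519.

[16] OpenAI, Fixed points of nonexpansive maps in reflexive Banach spaces, preprint, github.com/openai/math, 2026.

[17] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.*, 73 (1967), pp. 591–597.

[18] M. I. Ostrovskii, V. S. Shulman and L. Turowska, Fixed points of holomorphic transformations of operator balls, arXiv:0902.1784.

[19] W. Takahashi and Y. Takeuchi, Nonlinear ergodic theorem without convexity for generalized hybrid mappings in a Hilbert space, *J. Nonlinear Convex Anal.*, 12 (2011), pp. 399–406.

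[20] F. Xue, On the nonexpansive operators based on arbitrary metric: A degenerate analysis, arXiv:2108.03352.
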